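# One Declined Offer Can Move Almost All Incentives in Coordinated Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Online Learning (CoOL) learns the incentives that make users switch between $n$ items. It couples the $K=n^2-n$ incentives by weighted projections onto the set of hemimetrics. Its authors suggest that a large market keeps any one user from affecting what is learned. We determine how far this holds in the adversarial model of their regret analysis, with exact projections.

Suppose that every pair of items has been observed at least $\tau$ times when one user declines an acceptable offer, and at most $\lambda\tau$ times at the end. Under independent learning, one incentive changes by $O(1/\sqrt\tau)$. For every fixed $\lambda>1$, large $n$ and $\tau\ge CK^3$, we construct user sequences on which CoOL amplifies this change exponentially in $K$, up to a constant fraction of the price range, and spreads it to almost all incentives. We also prove a matching upper bound. For large markets, the worst-case amplification is $\lambda^{(1/4+o(1))K}$ as $n,\lambda\to\infty$.

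## 1 Introduction

A platform can encourage exploration by paying users to switch from their preferred item to another one. Hirnschall et al. (2018) learn these payments from accepted and rejected offers. Their baseline, Independent Online Learning (IOL), runs gradient descent separately for each pair of items. Their algorithm CoOL also projects the offers onto the hemimetric polytope, giving more weight to pairs that have been observed more often. They prove that CoOL keeps the $O(\sqrt{TK})$ regret of IOL over $T$ rounds on every user sequence.

In their conclusions, they note that users might decline offers in order to raise future ones. The remedy they propose is a market so large that individuals do not affect learning. For IOL this remedy works on every user sequence, since one false answer changes one offer by at most the length of two gradient steps. It is natural to ask whether the analysis of CoOL can be improved to keep this guarantee too.

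We show that it cannot, and we identify the best guarantee that does hold. The main cause is the weighting of the projections. Each projection is nonexpansive in its own norm, but the norm changes with the traffic. A discrepancy can be passed from pair to pair and grow at every handover.

### Our Contributions

All results concern exact projections and adversarial user sequences.

- **Lower bound:** Let $n$ be large and $CK^3\le\tau\le e^{K/C}$. One declined offer can raise 99% of all incentives by a constant before any observation count grows by more than 1%. If counts may grow by a factor of about $\tau^{2/K}$, no market size prevents this. Every other user gives the same answer with and without the deviation.
- **Matching upper bound:** On every user sequence, the amplification is at most $\lambda^{K/4}$, up to a factor $2^{O(K)}\sqrt{1+\ln\lambda}$. The constant $1/4$ is optimal.
- **Balanced traffic:** For large $n$, a second construction gives amplification $2^{\Omega(K)}$ as $\tau\to\infty$, even though all counts stay at $(1+o(1))\tau$.

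## 2 Preliminaries

**Platform.** There are $K=n^2-n$ ordered pairs $z=(i,j)$ of distinct items. We scale the largest incentive to 1, so that the offers form a vector $w\in S=[0,1]^K$. The hemimetric polytope is
$$S^*=\{w\in S:\ w_{ij}\le w_{ik}+w_{kj}\ \text{ for all distinct } i,j,k\}.$$
User $t$ has a pair $z^t$ and a cost $c^t\ge0$. A truthful user accepts exactly when $w^t_{z^t}\ge c^t$. Thus cost 0 means accepting every offer, and cost 2 means rejecting every offer.

**Algorithm.** Fix $\eta,\gamma>0$. The gradient is $g^t=1$ after an acceptance and $g^t=-\gamma$ after a rejection, as for the convex loss in the case study of Hirnschall et al. (2018). The *counter* $\tau_z^t$ is the number of users with pair $z$ up to round $t$. Its square root is the *weight* of $z$, and $Q^t$ is the diagonal matrix of weights. CoOL computes
$$\tilde w^{t+1}=w^t-\frac{\eta\, g^t}{\sqrt{\tau^t_{z^t}}}\,e_{z^t}.$$
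A *schedule* $(\xi^t)$ determines the next step. If $\xi^t=1$, then $w^{t+1}$ is the projection of $\tilde w^{t+1}$ onto $S^*$ in the norm $\|x\|_{Q^t}=(x^\top Q^tx)^{1/2}$. If $\xi^t=0$, then $\tilde w^{t+1}$ is clipped to $S$. IOL is the case $\xi\equiv0$. The initial point in $S$ is arbitrary, as is the deterministic tie-breaking rule used while some weights are zero.

**Sensitivity.** We compare two runs with the same users, schedule and initial point. In the *truthful run*, all users answer truthfully. In the *manipulated run*, one user gives the opposite answer and all others answer truthfully. We write $\Delta$ for the manipulated offers minus the truthful offers.

For an integer $\tau\ge1$ and $\lambda>1$, such a pair of runs is a *$(\tau,\lambda)$-scenario* if all counters are at least $\tau$ before the deviation and at most $\lambda\tau$ at the end. The deviation changes the gradient step by at most
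$$\sigma=\frac{(1+\gamma)\eta}{\sqrt\tau}.$$

Under IOL, $\Delta$ has at most one nonzero entry, and its size never exceeds $\sigma$. Indeed, when a truthful user answers differently in the two runs, the higher offer is the accepted one. The entry then moves in the direction of zero, by at most $\sigma$. Clipping cannot enlarge it.

**Sporadic projections.** A schedule is *regular* if every $D=\lceil(\lambda\tau)^{2/3}\rceil$ consecutive rounds contain a projection. Projecting in every round is regular. Hirnschall et al. (2018) project independently with probability $c_\alpha/\sqrt T$. For fixed $n$ and $c_\alpha>0$ and any horizon $T\le K\lambda\tau$, a union bound shows that this schedule is regular up to round $T$ with probability tending to 1 as $\tau\to\infty$. Our user sequences may depend on the realized schedule.

## 3 Methodology

This section explains the main construction informally.

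**Acting on the discrepancy.** Users with cost 0 or 2 move both runs by the same vector, so they leave $\Delta$ unchanged in the interior of $S^*$. They can change the weights freely there. They can also push both runs against one facet, which projects $\Delta$ onto the parallel hyperplane through the origin.

**Gaining energy.** Call $\|\Delta\|_Q^2$ the energy. If $\Delta$ is concentrated on one pair and the weight of that pair grows by a factor $\rho$, the energy grows by the same factor. If we could then move $\Delta$ to another pair without loss, we could collect this factor once per pair. Each weight may grow by $\sqrt\lambda$, so the energy would grow by $\lambda^{K/2}$ and $\Delta$ by about $\lambda^{K/4}$.

**Moving energy.** With equal weights, projecting a single nonzero entry onto a triangle hyperplane loses a third of the energy. To avoid such losses, we use a few helper items to impose a chosen ratio between two entries of $\Delta$. Changing the ratio in $m$ small steps rotates $\Delta$ from one pair to the other and loses only a fraction $O(1/m)$. The helpers must absorb little energy. We arrange this either by keeping their weights low or by replacing single pairs with large blocks of pairs.

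## 4 Sensitivity Guarantees and Analysis

In the statements below, $\Delta$ is the discrepancy after the last round. The proofs are in the supplement.

### Lower Bound

**Theorem 1.** *For every $\varepsilon\in(0,1/4)$ there is a constant $C=C(\varepsilon,\eta,\gamma)$ with the following property. Let $n\ge C$, $\tau\ge CK^3$ and $\lambda\ge1+\varepsilon$, and fix a regular schedule. Then there is a $(\tau,\lambda)$-scenario in which one user declines an acceptable offer, all later users have cost 0 or 2, and*
$$\Delta_z\ \ge\ \frac1C\min\{1,\ \lambda^{\kappa K}\sigma\}$$
*for at least $(1-\varepsilon)K$ pairs $z$. One may always take $\kappa=1/C$. If $\lambda\ge C$, one may take $\kappa=1/4-\varepsilon$.*

The deviating user's cost equals the declined offer, so declining costs this user nothing. All later losses are affine on $[0,1]$. The two runs therefore receive identical gradients in every round but one, and they have identical weights throughout.

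### Upper Bound

**Theorem 2.** *For every schedule and every $(\tau,\lambda)$-scenario,*
$$\|\Delta\|_2\ \le\ \sigma\,\lambda^{K/4}\cdot K\,3^{K/2}\sqrt{1+\tfrac K2\ln\lambda}.$$

Here the costs are arbitrary, so any number of truthful users may answer differently in the two runs. The factor multiplying $\sigma$ is nevertheless independent of $\tau$.

The two theorems show how large a market must be. For fixed $\lambda>1$ and large $n$, making the influence of one user smaller than a small constant requires $\tau=e^{\Theta(n^2)}$, and such a $\tau$ suffices. Without a bound on $\lambda$, no $\tau$ suffices. The growth at which one user can have constant influence is $\lambda=\tau^{(2+o(1))/K}$, where first $\tau\to\infty$ and then $n\to\infty$.

### Bounds for Balanced Traffic

Theorem 1 uses growing weights. The next result shows that Theorem 2 needs an exponential factor even when the weights barely change.

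**Theorem 3.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$, $\lambda>1$ and $\tau\ge\tau_0(n,\lambda,\eta,\gamma)$. For every regular schedule, some $(\tau,\lambda)$-scenario has $\|\Delta\|_\infty\ge2^{cK}\sigma$.*

For CoOL with a projection in every round, define the worst-case amplification
$$A_n(\lambda)=\limsup_{\tau\to\infty}\ \sup_{(\tau,\lambda)\text{-scenarios}}\ \|\Delta\|_\infty/\sigma.$$
The corresponding quantity for IOL is at most 1.

**Corollary 1.** *There is $c=c(\eta,\gamma)>0$ such that, for all sufficiently large $n$ and all $\lambda>1$,*
$$(2\lambda)^{cK}\le A_n(\lambda)\le(2\lambda)^{2K}.$$
*Moreover, $\ln A_n(\lambda)/(K\ln\lambda)\to1/4$ as $n,\lambda\to\infty$.*

## 5 Related Work

**Coordinated and adaptive learning.** Hirnschall et al. (2017; 2018) introduced CoOL and bounded its regret. The earlier paper observes that, with gradients $\pm1$ and exact projections in every round, CoOL coincides with diagonal AdaGrad (Duchi, Hazan, and Singer 2011). Our results with $\gamma=1$ therefore also apply to projected diagonal AdaGrad.

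**Algorithmic stability.** With Euclidean projections and small steps, gradient descent on smooth convex losses is nonexpansive (Hardt, Recht, and Singer 2016). In particular, linear losses cannot amplify a perturbation.

The closest lower bounds we know are those of Bassily et al. (2020). They show that nonsmooth losses can separate two runs with step size $s$ by order $\min\{1,s\sqrt T\}$, using dimension $\min\{T,1/s^2\}$. Attia and Koren (2021) show that accelerated gradient descent can be exponentially unstable in the number of steps. Theorem 1 has a different mechanism. It reaches constant separation in dimension $O(\log T)$, with linear losses after the deviation, gradients with one nonzero entry, and no momentum.

**Products of projections.** Theorem 2 is related to the perceptron cycling theorem (Block and Levin 1970), its quantitative versions (Amaldi and Hauser 2005; Harks 2026), and the boundedness theorem of Meshulam (1996). Like those boundedness arguments, it exploits a finite set of directions. Bauschke and Tung (2025) extend Meshulam's theorem to polyhedra by passing to affine hulls of faces, a step we also use. Multiplying the growth factors of a changing norm is standard (Combettes and Vũ 2013). Our potential handles changing norms and overshooting steps together, without losing the exponent $1/4$.

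Rotating a vector by many projections at small angles is also a known device; see Kopecká and Paszkiewicz (2017). We realize it with triangle inequalities and combine it with the growth of the weights.

## 6 Conclusions and Future Work

CoOL matches the order of the worst-case regret bound of IOL, but it can be exponentially more sensitive to one user. We determined this sensitivity up to constants in the exponent, and found the exact constant for large $n$ and $\lambda$. Two questions remain.

**Random users.** Our sequences are adversarial, and the constants in Theorem 1 are large. The results rule out a worst-case guarantee. They do not show that manipulation is easy when users arrive independently at random.

**Other algorithms.** Our lower bounds concern CoOL. We do not know whether another deterministic algorithm can keep its offers in $S^*$, attain regret $O(\sqrt{TK})$, and have amplification polynomial in $n$.

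## A Outline of the Supplement

Section B fixes notation. In Section C, Lemmas 1–4 provide the operations used in the lower bounds, and Lemma 5 provides the potential for the upper bound. Sections D–G prove the theorems and the corollary.

## B Preliminaries

### Projections

The constraints of $S$ and $S^*$ have their normals, up to sign, in
$$\mathcal A=\{e_z\}\cup\{e_{ij}-e_{ik}-e_{kj}:\ i,j,k\text{ distinct}\}.$$
For $a\in\mathcal A$ and positive diagonal $Q$, the $Q$-orthogonal projection onto $\{x:a^\top x=0\}$ is
$$P_a^Qx=x-\frac{a^\top x}{a^\top Q^{-1}a}\,Q^{-1}a.$$
It is unchanged when $Q$ is scaled. It alters only entries in the support of $a$, each by at most $|a^\top x|$. Hence it multiplies the largest absolute entry on that support by at most 4.

We use Halperin's theorem (1962) in finite dimension: if $P_1,\dots,P_k$ are orthogonal projections onto subspaces, then $(P_k\cdots P_1)^s$ converges, as $s\to\infty$, to the orthogonal projection onto their intersection.

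### Notation

Let $\nu=10^{-3}$. In the lower bounds, $\tau$ is large enough that every gradient step with counter at least $\tau$ has length at most $\nu$.

The truthful run is *parked* if all its entries are within $\nu$ of $0.6$. A *steering user* for pair $z$ and level $p$ has cost 0 if the truthful entry $w_z$ is at least $p$, and cost 2 otherwise. To *steer $z$ to $p$* is to send such users until $|w_z-p|\le\nu$.

Suppose the truthful run is parked and $\|\Delta\|_\infty\le\nu$. Further steering users for level $0.6$ keep it parked and keep both runs in the interior of $S^*$. They raise a counter without changing $\Delta$. We call this *idling*.

## C Lemmas

**Lemma 1 (Warm-up).** *There is $C=C(\eta,\gamma)$ such that, for $\tau\ge CK$ and every schedule, some user sequence leaves CoOL parked with all counters equal to $\tau$.*

*Proof.* Send $k_0$ users to every pair, where $k_0=k_0(\eta,\gamma)$ is large. While the run is not parked, send a steering user for level $0.6$ to a pair with $|w_z-0.6|>\nu$.

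Consider $E=\|w-0.6\cdot\mathbf 1\|_Q^2$ in such a round, and let $k$ be the new counter. The weight update adds at most $\sqrt k-\sqrt{k-1}\le1/\sqrt k$. The gradient step adds at most $-2\eta\nu|g|+\eta^2g^2/\sqrt k$. Neither projection nor clipping increases $E$, because $0.6\cdot\mathbf 1\in S^*$.

For large $k_0$, each round thus lowers $E$ by at least $\eta\nu\min\{1,\gamma\}$. Initially $E\le K\sqrt{k_0}$, so the run is parked after $O(K)$ rounds. Take $k_0$ large enough that all further steps are at most $\nu$, and idle until every counter equals $\tau$. ∎

**Lemma 2 (Pressing against a facet).** *Let the schedule be regular, all counters at least $\tau$, the truthful run parked, and $\|\Delta\|_\infty\le\nu$. Let $a\in\mathcal A$, and fix a spare pair outside its support. Some sequence of users with costs 0 and 2 has the following effects.*

1. *It replaces $\Delta$ by a convex combination of vectors $P_a^Q\Delta$, where $Q$ ranges over the weight matrices during the sequence.*
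2. *It leaves the truthful run parked.*
3. *It raises each weight in the support of $a$ by at most $C_0=1/(\eta\min\{1,\gamma\})$, sends at most $D$ users to the spare pair, and uses no other pair.*

We call this sequence a *press* of $a$.

*Proof.* If $a=e_z$, send rejections on $z$ until both runs have entry 1 there. Then steer $z$ back to $0.6$. All other entries are within $2\nu$ of $0.6$, so no triangle constraint becomes active and projection coincides with clipping. This sets $\Delta_z=0$ and changes no other entry of $\Delta$.

Now let $a=e_{ij}-e_{ik}-e_{kj}$, and call $-a^\top w$ the slack of a run. We proceed in four steps.

- (i) Steer $(i,k)$ and $(k,j)$ to $0.4$, and then $(i,j)$ to $0.8-7\nu$.
- (ii) Send rejections on $(i,j)$ until their steps sum to a number in $[13\nu,14\nu]$.
- (iii) Send steering users for level $0.6$ to the spare pair until a projection occurs.
- (iv) Steer $(i,j)$, and then the other two pairs, back to $0.6$.

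First suppose that $a^\top w\le0$ is the only constraint. Both slacks stay positive in (i) and end in $[\nu,13\nu]$. In (ii), each gradient step lowers both slacks by the same amount. A projection replaces a slack $s$ by $\max\{s,0\}$ by moving along $-Q^{-1}a$, and it moves no entry by more than the gain in slack. These gains total at most $14\nu$ in each run. Both slacks are nonpositive after (ii) and zero after (iii). Step (iv) only increases them.

Throughout, both runs stay within $\ell_\infty$-distance $40\nu$ of the set where $w_{ij}\in[0.6,0.8]$, $w_{ik},w_{kj}\in[0.4,0.6]$, and all other entries equal $0.6$. On that set, every other constraint of $S^*$ has slack at least $0.2>120\nu$. The trajectories just described are therefore the actual trajectories of CoOL.

The map $s\mapsto\max\{s,0\}$ is nondecreasing and 1-Lipschitz. Hence $a^\top\Delta$ moves monotonically to zero. If it starts at zero, $\Delta$ does not change. Otherwise, let $\mu_t\ge0$ be the fraction of its initial value removed in round $t$. Then $\sum_t\mu_t=1$, and the final discrepancy is $\sum_t\mu_tP_a^{Q^t}\Delta$.

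For either kind of normal, the gradient steps on a pair in the support have total length at most 1. A step with counter $k$ has length at least $\eta\min\{1,\gamma\}(\sqrt k-\sqrt{k-1})$. Summing gives the bound on the weights. ∎

For the next two lemmas, fix integers $m,b\ge1$. Reserve $2m+4$ *helper items*
$$o,\ o',\ h_0,\dots,h_m,\ h'_0,\dots,h'_m.$$
The spare pair is $(o',o)$. Every other pair containing a helper item is a *helper pair*. A *block* is a set $I\times\{j\}$ of $b$ pairs that contain no helper item.

**Lemma 3 (Imposing a ratio).** *Let $B,B'$ be blocks that are disjoint as sets of pairs. There is a set $Z=Z(B,B')$, consisting of $B\cup B'$ and helper pairs, with the following property. For each $k\in\{0,\dots,m\}$, some system of equations $a^\top x=0$, with $a\in\mathcal A$ supported in $Z$, defines a line $\mathbb Ru_k$ in $\mathbb R^Z$. The vector $u_k$ equals $m-k$ on $B$ and $k$ on $B'$. Its helper entries have squared norm at most $H=(6m+1)m^4$. Up to relabelling coordinates, $Z$ and these systems depend only on $m$ and $b$.*

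*Proof.* Write $B=I\times\{j\}$. For $i\in I$ and $1\le\ell\le m$, impose
$$\begin{aligned}
x(h_{\ell-1},i)&=0, & x(h_{\ell-1},j)&=x(h_{\ell-1},i)+x(i,j),\\
x(j,h_\ell)&=0, & x(h_{\ell-1},h_\ell)&=x(h_{\ell-1},j)+x(j,h_\ell),\\
x(o,h_0)&=0, & x(o,h_\ell)&=x(o,h_{\ell-1})+x(h_{\ell-1},h_\ell).
\end{aligned}$$
Also impose $x(h_\ell,o')=0$ for $0\le\ell\le m$.

The solutions have one free parameter $\theta$. They equal $\theta$ on $B$, on $(h_{\ell-1},j)$ and on $(h_{\ell-1},h_\ell)$. They equal $\ell\theta$ on $(o,h_\ell)$ and vanish on the other listed pairs.

Impose the same equations for $B'$, with $h'_\ell$ in place of $h_\ell$ and free parameter $\theta'$. The two systems involve disjoint sets of pairs, even if the blocks share items. Finally, impose
$$x(o,o')=x(o,h_k)+x(h_k,o'),\qquad x(o,o')=x(o,h'_{m-k})+x(h'_{m-k},o').$$
These equations say $x(o,o')=k\theta=(m-k)\theta'$.

Let $Z$ be the set of all listed pairs, which does not depend on $k$. Let $u_k$ be the solution with $(\theta,\theta')=(m-k,k)$. It has at most $6m+1$ nonzero helper entries, each at most $m^2$. ∎

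**Lemma 4 (Transfer).** *Let $\rho\in(1,2]$ and $m\ge20$. There is $M=M(m,\rho)\ge1$ such that the following holds whenever $\Lambda\ge1$ and $b\Lambda\ge M$. Let $Q_0$ have weights $\rho$ on $B$, $1$ on $B'$, and $1/\Lambda$ on the rest of $Z$. There are $\delta>0$, an integer $N$, and two lists of at most $N$ normals from $\mathcal A$ supported in $Z$, called forward and damping. They depend only on $m,\rho,b,\Lambda$ and have the following property.*

*Let $x\in\mathbb R^Z$ be nonnegative with mean $\theta>0$ on $B$, and zero elsewhere. Apply either list to $x$, letting each normal $a$ act as a convex combination of matrices $P_a^Q$ with $WQ_0\le Q\le(1+\delta)WQ_0$ for some $W>0$. Then all resulting entries on $B\cup B'$ exceed $\theta/(2m)$. The resulting mean $\theta'$ on $B'$ satisfies*
$$(1-9/m)\sqrt\rho\,\theta<\theta'<2\theta\quad\text{(forward)},\qquad\theta'<\theta\quad\text{(damping)}.$$

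*Proof.* First project $x$ successively onto the lines $\mathbb Ru_0,\dots,\mathbb Ru_k$ in the $Q_0$-norm, and write the result as $\zeta_ku_k$. Put $v_\ell=(\sqrt\rho\,(m-\ell),\ \ell)\in\mathbb R^2$. Lemma 3 gives
$$\tfrac1b\langle x,u_0\rangle_{Q_0}=\rho m\theta,\qquad \Big|\tfrac1b\langle u_k,u_\ell\rangle_{Q_0}-v_k^\top v_\ell\Big|\le\frac{H}{b\Lambda}.$$
Let $\phi_\ell$ be the angle between $v_{\ell-1}$ and $v_\ell$. As $b\Lambda\to\infty$, uniformly in $x$,
$$\frac{\zeta_k}{\theta}\ \longrightarrow\ \frac{\sqrt\rho}{\|v_k\|}\prod_{\ell=1}^k\cos\phi_\ell .$$
We have $m/\sqrt2\le\|v_\ell\|\le\sqrt\rho\,m$ and $\det(v_{\ell-1},v_\ell)=\sqrt\rho\,m$. Hence $\sin^2\phi_\ell\le8/m^2$, and the product of cosines lies in $[1-8/m,1]$.

The entries on $B$ and $B'$ are $(m-k)\zeta_k$ and $k\zeta_k$. In the limit we obtain the following bounds.

- For $k\in\{1,m-1\}$, both are at least $(1-8/m)\theta/m>\theta/(2m)$.
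- For $k=1$, we have $\theta'\le2\theta/m<\theta$.
- For $k=m-1$, we have $m-1\le\|v_k\|\le m$, so $(1-1/m)(1-8/m)\sqrt\rho\,\theta\le\theta'\le\sqrt\rho\,\theta$.

All claimed inequalities thus hold strictly for large $b\Lambda$, with $k=m-1$ for forward and $k=1$ for damping.

Now fix $b$ and $\Lambda$. By Lemma 3 and Halperin's theorem, each line projection is a limit of finite products of matrices $P_a^{Q_0}$. The vector $x/\theta$ ranges over a compact simplex, so sufficiently long products preserve the strict inequalities for all $x$. These products define the two lists. Continuity and scale invariance of $Q\mapsto P_a^Q$ then give $\delta$. ∎

For the upper bound, let $Q\ge I$ be diagonal. For a linearly independent set $F\subseteq\mathcal A$, let $A_F$ be the matrix with rows $F$, and let $P_F$ be the $Q$-orthogonal projection onto $\ker A_F$. Define
$$G_F=\det(A_FQ^{-1}A_F^\top),\qquad c_F=\frac{\sigma^2|F|^2\,3^{|F|}}{G_F},\qquad V_Q(x)=\max_F\big(\|P_Fx\|_Q^2+c_F\big).$$
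The empty set is included, with $G_\emptyset=1$. Thus $V_Q$ is convex and $V_Q(x)\ge\|x\|_Q^2$.

The Cauchy–Binet formula gives
$$G_F=\sum_{|Y|=|F|}\det(A_{F,Y})^2\prod_{z\in Y}Q_{zz}^{-1},\tag{1}$$
where $Y$ ranges over sets of columns. Some minor is a nonzero integer, so $G_F\ge1/\det Q$. Hadamard's inequality gives $G_F\le3^{|F|}$. In particular,
$$c_F\le\Gamma\det Q,\qquad\text{where }\Gamma=\sigma^2K^23^K.\tag{2}$$

**Lemma 5 (Potential).** *If $y-x$ lies in the span of $\{Q^{-1}a:\ a\in\mathcal A,\ |a^\top y|\le\sigma\}$, then $V_Q(y)\le V_Q(x)$.*

*Proof.* Let $F$ attain the maximum at $y$, and put $k=|F|$. We show that $\operatorname{span}F$ contains every $a\in\mathcal A$ with $|a^\top y|\le\sigma$. Then $P_FQ^{-1}a=0$ for all such $a$, so $P_Fy=P_Fx$ and the lemma follows.

Comparing $F$ with the empty set gives $\|y-P_Fy\|_Q^2\le c_F$. Suppose that $|a^\top y|\le\sigma$ and $a\notin\operatorname{span}F$. Put
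$$F'=F\cup\{a\},\qquad v=Q^{-1}a,\qquad p=\|P_Fv\|_Q>0,\qquad q=\|v-P_Fv\|_Q.$$
Then $p^2+q^2=a^\top Q^{-1}a\le3$, and the Gram determinants satisfy $G_{F'}=p^2G_F$. Moreover,
$$|\langle P_Fv,y\rangle_Q|=|a^\top y-\langle v-P_Fv,\ y-P_Fy\rangle_Q|\le\sigma+q\sqrt{c_F}.$$
The vector $P_Fv$ spans the $Q$-orthogonal complement of $\ker A_{F'}$ in $\ker A_F$. Therefore
$$\begin{aligned}
\|P_Fy\|_Q^2+c_F-\|P_{F'}y\|_Q^2
&\le\frac{(\sigma+q\sqrt{c_F})^2+p^2c_F}{p^2}
\le\frac{(\sigma+\sqrt{3c_F})^2}{p^2}\\
&\le\frac{\sigma^2\big(3^{k/2}+k\,3^{(k+1)/2}\big)^2}{G_{F'}}<c_{F'}.
\end{aligned}$$
This contradicts the choice of $F$. ∎

## D Proof of Theorem 1

### Preparation

We fix $\rho,b,\Lambda$ in Step 4, depending only on $\varepsilon$. Given $\rho$, choose $m\ge20$ so that
$$\beta:=(1-9/m)\sqrt\rho\ \ge\ \rho^{(1-\varepsilon)/2}>1.$$
We will have $b\Lambda\ge M(m,\rho)$ and $\sqrt\lambda\ge\Lambda\rho^3$. Take $N$ and $\delta$ from Lemma 4, decreasing $\delta$ so that $1+\delta\le\rho$. Put
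$$\theta^*=\frac{\nu}{2b\,4^N},\qquad L=\big\lfloor\log_\rho(\sqrt\lambda/\Lambda)\big\rfloor-1\ge2.$$
Implicit constants below depend only on $\varepsilon,\eta,\gamma$.

There are $n'=n-2m-4$ non-helper items. Grouping their pairs by target gives $J=n'\lfloor(n'-1)/b\rfloor$ disjoint blocks. For large $n$, we have $b(J-1)\ge(1-\varepsilon)K$.

### Step 1: The users

Start with Lemma 1. The next user has a pair in some block and a cost equal to the current offer, and declines in the manipulated run. Steer that pair back to $0.6$. We call its block the *carrier*. The mean of $\Delta$ on the carrier is $\theta_0\in[\sigma/(2b),\sigma]$, and $\sigma\le\theta^*$ when $C$ is large.

We now make $L$ passes. To *raise a pair to a target* is to idle on it until its weight is at least that target.

In pass $p$, let $W=\Lambda\rho^{p-1}\sqrt\tau$. First raise all block pairs to $W$ and all helper pairs to $W/\Lambda$. Order the blocks as $B_1,\dots,B_J$, with the carrier first. For $\ell=1,\dots,J-1$, perform the following *stage*.

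1. Raise the pairs of $B_\ell$ to $\rho W$.
2. Press $e_z$ for every $z\in Z(B_\ell,B_{\ell+1})\setminus B_\ell$, which sets those entries of $\Delta$ to zero.
3. If the mean of $\Delta$ on $B_\ell$ is at most $\theta^*$, press the normals of the forward list. Otherwise press those of the damping list.

After this stage, $B_{\ell+1}$ is the carrier.

### Step 2: The weights

A pass contains $O(K)$ presses, and a pair keeps the same target during at most two passes. Idling overshoots a target by at most 1. By Lemma 2, a block or helper pair thus exceeds its current target by $O(K)$. This is at most $\delta\sqrt\tau$ because $\tau\ge CK^3$.

All targets are at least $\sqrt\tau$, so each weight stays within a factor $1+\delta$ of its target. Successive targets differ by the factor $\rho\ge1+\delta$, so no excess carries over to the next target. The weight condition of Lemma 4 therefore holds in every stage.

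The final weights of block and helper pairs are at most $\Lambda\rho^{L+1}\sqrt\tau\le\sqrt{\lambda\tau}$. The number of users sent to the spare pair after the warm-up is
$$O(KLD)=O\big(K\tau^{2/3}\lambda^{2/3}\ln\lambda\big).$$
This is at most $(\lambda-1)\tau$, since $\lambda^{2/3}\ln\lambda=O(\lambda-1)$ and $\tau\ge CK^3$. All remaining counters equal $\tau$. Hence we have a $(\tau,\lambda)$-scenario.

### Step 3: The discrepancy

Let $\theta_s$ be the mean of $\Delta$ on the carrier after $s$ stages. We claim that at this point $\|\Delta\|_\infty\le\nu$, that $\Delta$ is nonnegative on the carrier, and that
$$\min\{\beta^s\theta_0,\ \theta^*/(2m)\}\le\theta_s\le2\theta^*.$$
This holds for $s=0$. Suppose it holds for $s$. After the zeroing in the next stage, all entries on $Z$ lie in $[0,2b\theta^*]$. During the list they stay at most $4^N\cdot2b\theta^*=\nu$ in absolute value, and entries outside $Z$ do not change. So Lemma 2 applies to every press.

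By Lemma 4, a forward stage gives $\beta\theta_s\le\theta_{s+1}\le2\theta^*$. A damping stage gives $\theta^*/(2m)\le\theta_{s+1}\le\theta_s$. Both leave positive entries on the new carrier, which proves the claim.

In the last pass, the final stage involving a given block leaves all its entries above $\theta_s/(2m)$, for some $s\ge(L-1)(J-1)$. Since $\rho^{L-1}\ge\sqrt\lambda/(\Lambda\rho^3)$, all $bJ\ge(1-\varepsilon)K$ block pairs end with
$$\Delta_z\ge\frac1{2m}\min\Big\{\frac{\theta^*}{2m},\ \frac{R\,\sigma}{2b}\Big\},\qquad R=\Big(\frac{\sqrt\lambda}{\Lambda\rho^3}\Big)^{(1-\varepsilon)(J-1)/2}.$$

### Step 4: Choice of parameters

For general $\lambda\ge1+\varepsilon$, take $\rho=(1+\varepsilon)^{1/12}$, $\Lambda=1$ and $b=\lceil M\rceil$. Then $\rho^3\le\lambda^{1/4}$, and
$$R\ge\lambda^{(1-\varepsilon)^2K/(8b)}.$$

For large $\lambda$, take $\rho=2$, $b=1$ and $\Lambda=M$. If $\lambda^{\varepsilon/2}\ge8\Lambda$, then
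$$R\ge\lambda^{(1-\varepsilon)^3K/4}\ge\lambda^{(1/4-\varepsilon)K}.$$
Taking $C$ large enough for both choices proves the theorem. ∎

## E Proof of Theorem 2

Divide all weights by $\sqrt\tau$, which changes no projection. From just before the deviation onward, $Q\ge I$ and $\det Q\le\lambda^{K/2}$. Initially $\Delta=0$, so (2) gives $V_Q(\Delta)/\det Q\le\Gamma$. We follow this ratio through the three parts of a round.

### Step 1: Weight update

Suppose that one weight is multiplied by $\mu\ge1$, giving $Q^+$. We have
$$\|P_Fx\|_Q^2=\|x\|_Q^2-\operatorname{dist}_Q(x,\ker A_F)^2.$$
The distance does not decrease when a weight grows, so this quantity increases by at most $(\mu-1)\|x\|_Q^2$. By (1), $c_F$ increases by a factor of at most $\mu$. With (2) we get
$$V_{Q^+}(x)\le\mu V_Q(x)+(\mu-1)\Gamma\det Q.$$
Since $\det Q^+=\mu\det Q$, the ratio increases by at most $\Gamma(1-1/\mu)\le\Gamma\ln\mu$.

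### Step 2: Gradient step

If the answers in the two runs agree, $\Delta$ does not change. Otherwise one entry $\Delta_z$ changes by at most $\sigma$. It either starts at zero, which happens in the round of the deviation, or moves in the direction of zero.

If its new absolute value is at most $\sigma$, Lemma 5 with $a=e_z$ shows that $V_Q$ does not increase. Otherwise the new vector lies on the segment from $\Delta$ to $\Delta-\Delta_ze_z$. Lemma 5 applies to the latter endpoint, and convexity gives the same conclusion.

### Step 3: Projection

Both runs apply the $Q$-projection $\Pi$ onto the same polytope, either $S$ or $S^*$. Consider a face of this polytope. On the closure of the set of points that project into its relative interior, $\Pi$ equals the projection onto its affine hull. These closures are finitely many polyhedra that cover $\mathbb R^K$. On each of them, the linear part of $\Pi$ is some $P_F$.

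Split the segment between the two runs into pieces that each lie in one such polyhedron. Summing over the pieces shows that the new discrepancy is a convex combination of vectors $P_F\Delta$.

Each of these vectors satisfies $A_FP_F\Delta=0$ and $P_F\Delta-\Delta\in\operatorname{span}\{Q^{-1}a:a\in F\}$. By Lemma 5 and convexity, $V_Q$ does not increase.

### Step 4: Combination

The terms $\ln\mu$ sum to at most the final value of $\ln\det Q$. At the end,
$$\|\Delta\|_2^2\le V_Q(\Delta)\le\Gamma\det Q\,(1+\ln\det Q)\le\sigma^2K^23^K\lambda^{K/2}\big(1+\tfrac K2\ln\lambda\big).\qquad∎$$

## F Proof of Theorem 3

Use Lemma 3 with $m=4$, $k=3$ and $b=10H$. For large $n$, there are $J\ge K/(2b)$ disjoint blocks $B_1,\dots,B_J$. After the warm-up, let the deviating user decline on a pair $y=(i,j)\in B_1$.

### Step 1: An ideal process

In the ideal process, all weights are equal and we start from $\Delta=\sigma e_y$. We allow the projections $P_a^I$, projections onto the lines of Lemma 3, and *kicks*. A kick applies when $\Delta_y\ne0$ and replaces $\Delta_y$ by $\Delta_y-\sigma\operatorname{sign}\Delta_y$.

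We construct routines $\mathcal R_\ell$ that change only helper pairs and $B_1,\dots,B_\ell$. Started with $\Delta_y>0$, routine $\mathcal R_\ell$ ends after finitely many operations with $\Delta_y>0$ and with mean at least $\theta_\ell=2^{\ell-2}\sigma/b$ on $B_\ell$.

Zeroing $(i,o)$ and $(o,j)$ and then applying $P_a^I$ with $a=e_{ij}-e_{io}-e_{oj}$ multiplies $\Delta_y$ by $2/3$. Routine $\mathcal R_1$ repeats this until $|\Delta_y|<\sigma/2$ and then kicks, which makes $\Delta_y$ negative. It shrinks and kicks once more in the same way, which gives $\Delta_y>\sigma/2$. Finally, it zeroes the rest of $B_1$.

Routine $\mathcal R_{\ell+1}$ zeroes $B_{\ell+1}$ and then repeats the following 20 times: run $\mathcal R_\ell$, zero all helper pairs, and project onto the line $\mathbb Ru_3$ for $(B_\ell,B_{\ell+1})$.

Let the means on the two blocks before such a projection be $\theta\ge\theta_\ell$ and $\theta'\ge0$. Afterwards, their entries are $\zeta$ and $3\zeta$, where
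$$\zeta\ge\frac{\theta+3\theta'}{10+H/b}\ge\frac{\theta_\ell+3\theta'}{10.1}>0.$$
In particular, $\Delta_y$ is positive after each repetition. The final mean on $B_{\ell+1}$ is at least
$$\frac{3}{1.1}\Big(1-\big(\tfrac9{10.1}\big)^{20}\Big)\theta_\ell>2\theta_\ell.$$
This completes the induction.

### Step 2: Realization by users

In units of $\sigma$, the execution of $\mathcal R_J$ is a finite list of operations that does not depend on $\tau$. Each operation is continuous at the point where it is applied, because kicks occur only at $\Delta_y\ne0$. By Halperin's theorem, we can replace the line projections by finite products of matrices $P_a^I$, with arbitrarily small effect on every intermediate vector.

Realize each $P_a^I$ by a press. Realize a kick by a truthful user on $y$ whose cost is the larger of the two current offers. Only that offer is accepted, so $\Delta_y$ moves in the required direction by $(1+\gamma)\eta/\sqrt{\tau_y^t}$. After the deviation and after each kick, steer $y$ back to $0.6$.

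Fix $n$ and $\lambda$, and let $\tau\to\infty$. Throughout, $\|\Delta\|_\infty=O(\sigma)\le\nu$, so Lemma 2 applies. All weights except that of the spare pair are $\sqrt\tau+O(1)$. Hence, in units of $\sigma$, each realized operation converges to its ideal counterpart. All counters are $\tau+O(\tau^{2/3})\le\lambda\tau$.

For large $\tau$ we therefore obtain $\|\Delta\|_\infty\ge2^{J-3}\sigma/b$. Since $b$ is an absolute constant and $J\ge K/(2b)$, the theorem follows. ∎

## G Proof of Corollary 1

We have $1+\frac K2\ln\lambda\le\lambda^{K/2}$ and $K3^{K/2}\le4^K$. Theorem 2 thus gives $A_n(\lambda)\le(2\lambda)^{2K}$. It also gives $\ln A_n(\lambda)/(K\ln\lambda)\le1/4+o(1)$ as $n,\lambda\to\infty$.

Letting $\tau\to\infty$ in Theorem 1 gives $A_n(\lambda)\ge\lambda^{(1/4-\varepsilon)K}/C$ for $n,\lambda\ge C(\varepsilon,\eta,\gamma)$. As $\varepsilon$ is arbitrary, the limit is $1/4$.

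With $\varepsilon=1/8$, the same inequality gives $A_n(\lambda)\ge(2\lambda)^{cK}$ for large $n$ and $\lambda\ge C$. For $1<\lambda<C$, this bound follows from Theorem 3 after decreasing $c$. ∎
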